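# Convergence of Distributed Adaptive Trace Ratio Optimization: Counterexamples and a Short Proof of an Exact Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed trace ratio optimization (DTRO) algorithm of Musluoglu and Bertrand is stated to converge to the centralized solution from any initialization. We show that this statement is false, so it has no proof at full strength. Under the original assumptions it fails for two nodes with three sensors each, and in a three-node example it fails on an open set of initializations. We then give a short proof of a corrected theorem. With exact statistics and a centralized solution that is unique up to column signs, the iterates converge to that solution, up to signs, if and only if the objective at some iteration after the initial one exceeds the second-largest stationary value. We also prove geometric convergence to a stationary subspace from any initialization, provided that the local eigenvalue gaps stay bounded away from zero. Both results extend to any connected topology.**

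***Index Terms*—Trace Ratio Optimization, Distributed Optimization, Rayleigh–Ritz Method, Convergence Analysis, Wireless Sensor Networks**

## I. Introduction

Given positive definite matrices $A,B\in\mathbb R^{M\times M}$ and an integer $1\le Q<M$, the trace ratio optimization (TRO) problem is

$$\underset{X\in\mathcal S}{\text{maximize}}\ \ \varrho(X)\triangleq\frac{\operatorname{tr}(X^TAX)}{\operatorname{tr}(X^TBX)},\qquad \mathcal S\triangleq\{X\in\mathbb R^{M\times Q}:X^TX=I_Q\}.\tag{1}$$

In a wireless sensor network, $A$ and $B$ are covariance matrices that no single node knows. Musluoglu and Bertrand [1] proposed the DTRO algorithm, in which the nodes take turns solving compressed eigenvalue problems. Their main result [1, Theorem 2] states that, for any initialization, the iterates converge to the centralized solution up to column signs.

Later work treats such algorithms within a general signal fusion framework [2], with extensions to fractional programs [3] and inexact local solvers [4]. These are the closest analyses to ours. They combine monotonicity with local optimality at every node, under hypotheses such as well-posedness of the local problems and constraint qualifications. Suboptimal equilibria were already considered for distributed eigenvector estimation in [5], where they are set aside as unstable. For a single eigenvector, it is classical to require a Rayleigh quotient beyond the second eigenvalue; see the work on relaxation and Schwarz methods [6], [7] and, recently, [8].

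In this paper, we show that [1, Theorem 2] is false, even if "any initialization" is weakened to "almost any". A correct result must therefore claim less. We prove a necessary and sufficient condition for its conclusion, which is the trace ratio analogue of the classical threshold. The proof consists of one lemma and a compactness argument. It is short because, above the threshold, interlacing gives every local problem a uniform eigenvalue gap. No well-posedness hypothesis, constraint qualification or rank condition on the local problems is then needed, and we use no result from [1]–[4].

Section II recalls the problem and the algorithm. Section III states the counterexamples and the convergence results for fully-connected networks, and Section IV covers other topologies. The proof of the main theorem is Appendix A.

We write $i$ for the iteration index, $\operatorname{col}X$ for the column space of $X$, and $\|\cdot\|$ for the Frobenius norm. As in the analysis of [1], $A$ and $B$ are exact and constant.

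## II. The Trace Ratio Optimization Problem

### A. Problem Definition and Threshold

The *Ritz pairs* $(\theta,\mathbf z)$ of a symmetric matrix $H$ on a subspace $\mathcal V$ are the eigenpairs of its orthogonal compression to $\mathcal V$. Thus $\mathbf z\in\mathcal V$ and $H\mathbf z-\theta\mathbf z\perp\mathcal V$. We use two textbook facts [9].

- *Interlacing:* the $j$-th largest Ritz value is at most the $j$-th largest eigenvalue of $H$.
- *Ky Fan's principle:* the maximum of $\operatorname{tr}(Y^THY)$ over $Y\in\mathcal S$ with $\operatorname{col}Y\subseteq\mathcal V$ is the sum of the $Q$ largest Ritz values.

Let $H(\rho)=A-\rho B$ have eigenvalues $\lambda_1(\rho)\ge\dots\ge\lambda_M(\rho)$. Since $B$ is positive definite, each $\lambda_j$ decreases continuously and strictly from $+\infty$ to $-\infty$. So do

$$f=\lambda_1+\dots+\lambda_{Q-1}+\lambda_Q,\qquad g=\lambda_1+\dots+\lambda_{Q-1}+\lambda_{Q+1}.$$

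By Ky Fan's principle, the root of $f$ is the optimal value $\rho^*$ of (1), as is well known [10]. The centralized solution $X^*$ consists of the $Q$ leading orthonormal eigenvectors of $H(\rho^*)$, in order. In [1], $X^*$ is taken to be unique up to column signs. This means that

$$\lambda_1(\rho^*)>\dots>\lambda_{Q+1}(\rho^*).\tag{2}$$

We define the *threshold* $\rho^\circ$ as the root of $g$. Under (2), $\rho^\circ<\rho^*$.

A point $X\in\mathcal S$ is stationary when $\operatorname{col}X$ is invariant under $H(\varrho(X))$, and the $Q$ associated eigenvalues then sum to zero. For any set $\mathcal J$ of $Q$ indices,

$$\mathcal J\ne\{1,\dots,Q\}\quad\Longrightarrow\quad\sum_{j\in\mathcal J}\lambda_j(\rho)\le g(\rho),\tag{3}$$

with equality for $\mathcal J=\{1,\dots,Q-1,Q+1\}$. Hence, under (2), $\rho^\circ$ is the second-largest stationary value of (1).

### B. The Distributed Algorithm

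The $M$ coordinates are divided among $K$ nodes. Node $k$ owns $M_k$ of them, which span a subspace $\mathcal E_k$, and $X_k$ denotes the corresponding block of rows of $X$. Define

$$\mathcal V_q(X)=\{\mathbf x\in\mathbb R^M:\mathbf x_k\in\operatorname{col}X_k\text{ for all }k\ne q\}.$$

The fully-connected algorithm (FC-DTRO) [1, Algorithm 2] starts from $X^0\neq0$. At iteration $i$, with updating node $q=(i\bmod K)+1$, it does the following.

1. Set $\rho^i=\varrho(X^i)$ and $\mathcal V^i=\mathcal V_q(X^i)$.
2. Let $\theta_1^i\ge\theta_2^i\ge\cdots$ be the Ritz values of $H(\rho^i)$ on $\mathcal V^i$. Take orthonormal Ritz vectors for $\theta_1^i,\dots,\theta_Q^i$ as the columns of $X^{i+1}$.
3. Choose their signs so that each column of $X_q^{i+1}$ has a nonnegative inner product with the same column of $X_q^i$.

In the notation of [1], $\mathcal V^i=\operatorname{col}C_q^i$, and Step 2 is the generalized eigenvalue problem for the pencil $(C_q^{iT}H(\rho^i)C_q^i,\ C_q^{iT}C_q^i)$. As in [1], we take $\dim\mathcal V^i>Q$. We write

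$$P^i=X^iX^{iT},\qquad\gamma^i=\theta_Q^i-\theta_{Q+1}^i\ge0.$$

For $i\ge1$, we have $X^i\in\mathcal S$, so $P^i$ is an orthogonal projector.

**Remark 1.** *The standing assumption in [1, Remark 1] is that, at every iteration, both matrices of the pencil are nonsingular and $\theta_1^i>\dots>\theta_{Q+1}^i$. We call such a run regular. Our counterexamples are regular. Our convergence theorems do not require regularity, and ties in Step 2 may be broken arbitrarily.*

## III. Convergence in Fully-Connected Networks

### A. Failure of Convergence from Arbitrary Initializations

**Proposition 1.** *There is an instance satisfying (2) with a regular run in which $X^i=X^0$ and $\rho^i=\rho^\circ<\rho^*$ for all $i$.*

*Proof.* Take $K=Q=2$, $M_1=M_2=3$, $B=I_6$ and

$$A=\begin{bmatrix}\operatorname{diag}(7,4,5)&\operatorname{diag}(3,2,4)\\ \operatorname{diag}(3,2,4)&\operatorname{diag}(7,4,5)\end{bmatrix}.$$

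Let $\mathbf u_j^\pm=[\mathbf e_j^T,\pm\mathbf e_j^T]^T/\sqrt2$, where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis of $\mathbb R^3$. The $\mathbf u_j^+$ are eigenvectors of $A$ with eigenvalues $10,6,9$, and the $\mathbf u_j^-$ with eigenvalues $4,2,1$. So $A$ is positive definite, (2) holds, $\rho^*=19/2$ and $\rho^\circ=8$.

Let $X^0=[\mathbf u_1^+,\mathbf u_2^+]$, so that $\rho^0=8$. Both blocks of $X^0$ have full column rank. For either node $q$, the space $\mathcal V_q(X^0)$ is spanned by $\mathbf u_1^\pm$, $\mathbf u_2^\pm$ and the third coordinate vector of node $q$. The Ritz values of $A$ on this space are $10,6,5,4,2$. Those of $H(8)$ are $2,-2,-3,-4,-6$, which are nonzero and distinct. The two leading Ritz vectors are the columns of $X^0$, so no update changes $X^0$. □

This failure persists under small perturbations of $(A,B)$. Take as $X^0$ the first and third eigenvectors of the perturbed $H(\rho^\circ)$. They are Ritz vectors on both local spaces, and by continuity they remain the leading ones.

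The example exposes two invalid steps in [1, Appendix A]. Between equations (69) and (70) there, a maximum over the local space is identified with the maximum over $\mathcal S$. Before equation (81), eigenvectors are assumed to be leading eigenvectors.

Random initialization does not repair the statement.

**Proposition 2.** *There is an instance satisfying (2), with $K=3$, $M=7$ and $Q=1$, and a nonempty open set of initializations from which the run is regular and $\rho^i\to\rho^\circ<\rho^*$. In particular, a Gaussian initialization fails with positive probability.*

*Proof.* See Appendix C. □

### B. Convergence of the FC-DTRO Algorithm

**Definition 1.** *We say that $X^i\to X^*$ up to signs if $\|X^i-X^*D^i\|\to0$ for some diagonal matrices $D^i$ with diagonal entries $\pm1$.*

**Theorem 1.** *Assume (2). For any initialization,*

$$X^i\to X^*\text{ up to signs}\quad\Longleftrightarrow\quad\rho^i>\rho^\circ\text{ for some }i\ge1.$$

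*If this holds and no block $X_k^*$ has a zero column, then the signs are eventually constant, so $X^i$ itself converges.*

*Proof.* See Appendix A. □

The idea is that the gain in objective controls the step length through the local gap, and the gap cannot close above $\rho^\circ$. The steps therefore vanish, and every accumulation point is stationary. The only stationary value above $\rho^\circ$ is $\rho^*$. Proposition 1 shows that the inequality in Theorem 1 must be strict.

### C. Convergence Rate and Suboptimal Limits

Call $X\in\mathcal S$ an *equilibrium* if no node can improve it, meaning that $\varrho(Y)\le\varrho(X)$ for every $q$ and every $Y\in\mathcal S$ with $\operatorname{col}Y\subseteq\mathcal V_q(X)$.

**Theorem 2.** *Consider a run from any initialization with $\liminf_i\gamma^i>0$. This holds automatically if $\rho^i>\rho^\circ$ for some $i\ge1$. Then:*

*P1) There is a stationary $\bar X\in\mathcal S$ such that $P^i\to\bar X\bar X^T$ and $\rho^i\to\varrho(\bar X)$, with errors bounded by a decaying geometric sequence.*

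*P2) $\bar X$ is an equilibrium.*

*Proof.* See Appendix B. □

With exact statistics and under (2), convergence to the optimal subspace is thus at least linear, whereas [1, Section VI] inferred a sublinear rate from simulations. The next result gives two settings in which the original conclusion holds.

**Corollary 1.** *Assume (2). Then $X^i\to X^*$ up to signs, whatever the initialization, in each of the following cases:*

*a) every equilibrium solves (1), and the run has $\liminf_i\gamma^i>0$;*

*b) one node exceeds the threshold by itself, i.e., $\varrho(Y)>\rho^\circ$ for some $k$ and some $Y\in\mathcal S$ with $\operatorname{col}Y\subseteq\mathcal E_k$.*

*Proof.* See Appendix B. □

## IV. Topology-Independent DTRO and Other Local Spaces

Besides $\dim\mathcal V^i>Q$, the proofs of Theorem 1 and of P1) use only two properties of the local spaces:

$$\operatorname{col}X^i\subseteq\mathcal V^i,\qquad\mathcal E_q\subseteq\mathcal V^i.\tag{4}$$

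The topology-independent algorithm [1, Algorithm 3] performs Steps 1–3 on $\mathcal V^i=\operatorname{col}C_q^i$ with a different matrix $C_q^i$. Its first $M_q$ columns span $\mathcal E_q$, and $X^i=C_q^i[X_q^{iT},I_Q,\dots,I_Q]^T$. So (4) holds, and Theorem 1 and P1) apply to every connected network and every sequence of spanning trees. For two nodes the two algorithms coincide, so Proposition 1 also refutes [1, Theorem 4].

**Remark 2.** *Under (2), a modified algorithm does converge almost surely to $X^*$, up to signs, from every initialization. At a fixed infinite set of iterations, however sparse, let each node append $Q$ fresh standard Gaussian columns to its compression matrix. (Random search directions are also used in [8].) Then (4) still holds, and at these iterations $\mathcal V^i$ contains the columns of independent, uniformly distributed $Y^i\in\mathcal S$. Almost surely $\limsup_i\varrho(Y^i)=\rho^*$, so Lemma 2 below and Theorem 1 apply.*

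## V. Conclusion and Future Work

The DTRO algorithm need not reach the centralized solution, even from a random initialization. When that solution is unique up to signs, the algorithm converges to it exactly when the objective passes the second-largest stationary value. The example behind Proposition 2 uses specially structured matrices, and one block of its limit is zero. We have not settled whether convergence to the optimum holds for almost every triple $(A,B,X^0)$.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *For every $i\ge1$,*

$$(\rho^{i+1}-\rho^i)\operatorname{tr}(BP^{i+1})=\sum_{j\le Q}\theta_j^i\ \ge\ \frac{\gamma^i}{2}\|P^{i+1}-P^i\|^2,\tag{5}$$

$$\gamma^i\ge-g(\rho^i).\tag{6}$$

*In particular, $(\rho^i)_{i\ge1}$ is nondecreasing and has a limit $\bar\rho\le\rho^*$.*

*Proof.* Both sides of the equality in (5) equal $\operatorname{tr}(H(\rho^i)P^{i+1})$.

Extend the columns of $X^{i+1}$ to an orthonormal Ritz basis $(\mathbf z_j)$ of $\mathcal V^i$, and put $w_j=\|P^i\mathbf z_j\|^2\in[0,1]$. Since $\operatorname{col}X^i\subseteq\mathcal V^i$, we have $\sum_jw_j=Q$ and $\sum_j\theta_j^iw_j=\operatorname{tr}(H(\rho^i)P^i)=0$. The first identity gives

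$$s\triangleq\sum_{j>Q}w_j=\sum_{j\le Q}(1-w_j)=Q-\operatorname{tr}(P^{i+1}P^i)=\tfrac12\|P^{i+1}-P^i\|^2,$$

and the second gives

$$\sum_{j\le Q}\theta_j^i=\sum_{j\le Q}\theta_j^i(1-w_j)-\sum_{j>Q}\theta_j^iw_j\ge(\theta_Q^i-\theta_{Q+1}^i)\,s.$$

This proves (5). Finally,

$$\gamma^i=\sum_{j\le Q}\theta_j^i-\big(\theta_1^i+\dots+\theta_{Q-1}^i+\theta_{Q+1}^i\big).$$

The first sum is nonnegative by (5), and the bracket is at most $g(\rho^i)$ by interlacing. □

*Proof of Theorem 1.* If $X^i\to X^*$ up to signs, then $\rho^i\to\rho^*>\rho^\circ$.

Conversely, let $\rho^m>\rho^\circ$ with $m\ge1$. By Lemma 1, $\gamma^i\ge-g(\rho^m)>0$ for all $i\ge m$, and hence $P^{i+1}-P^i\to0$.

Ritz residuals are orthogonal to the local space, which contains $\mathcal E_q$. Therefore

$$\big[(I-P^{l+1})H(\rho^l)P^{l+1}\big]_q=0\quad\text{when node }q\text{ updates at iteration }l.\tag{7}$$

Let $X^i\to\bar X$ along a subsequence, and put $\bar P=\bar X\bar X^T$. Along this subsequence, $P^{i+1},\dots,P^{i+K}$ all tend to $\bar P$. Every node updates at one of the iterations $i,\dots,i+K-1$, so (7) gives $(I-\bar P)H(\bar\rho)\bar P=0$. Thus

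$$H(\bar\rho)\bar X=\bar X\Lambda,\qquad\Lambda=\bar X^TH(\bar\rho)\bar X.$$

As a limit of the matrices $X^{iT}H(\rho^{i-1})X^i$, the matrix $\Lambda$ is diagonal with nonincreasing entries. These entries are $\lambda_j(\bar\rho)$, $j\in\mathcal J$, for some set $\mathcal J$ of $Q$ indices. They sum to zero because $\varrho(\bar X)=\bar\rho$. Since $g(\bar\rho)<0$, (3) forces $\mathcal J=\{1,\dots,Q\}$. So $f(\bar\rho)=0$ and $\bar\rho=\rho^*$, and by (2), $\bar X$ equals $X^*$ up to column signs. As $\mathcal S$ is compact, $X^i\to X^*$ up to signs.

For the last claim, write $X^i=X^*D^i+o(1)$, and let $\mathbf x_{qj}^*$ be column $j$ of $X_q^*$. Step 3 gives $D_{jj}^{i+1}D_{jj}^i\|\mathbf x_{qj}^*\|^2+o(1)\ge0$. If no $\mathbf x_{qj}^*$ is zero, then $D^{i+1}=D^i$ for all large $i$. □

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *If $Y^i\in\mathcal S$ and $\operatorname{col}Y^i\subseteq\mathcal V^i$ along an infinite set of iterations, then $\limsup_i\varrho(Y^i)\le\bar\rho$ along that set.*

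*Proof.* By Ky Fan's principle and (5),

$$(\varrho(Y^i)-\rho^i)\operatorname{tr}(Y^{iT}BY^i)\le(\rho^{i+1}-\rho^i)\operatorname{tr}(BP^{i+1})\to0.$$

The trace on the left is bounded below by a positive constant. □

*Proof of Theorem 2.* Lemma 1 shows that passing the threshold implies the gap condition. For P1), we follow the error bound approach of Luo and Tseng [11], using the Temple–Kato argument [12] for the error bound. Put

$$\varepsilon_i=\bar\rho-\rho^i,\qquad\bar H=H(\bar\rho),\qquad R^i=(I-P^i)\bar HP^i.$$

Below, $i$ is large, and $\kappa$ denotes positive constants independent of $i$. By (5),

$$\|P^{i+1}-P^i\|^2\le\kappa(\varepsilon_i-\varepsilon_{i+1}).\tag{8}$$

The map $(P,\rho)\mapsto(I-P)H(\rho)P$ is Lipschitz on bounded sets. Compare block $q$ of $R^i$ with (7), at the iteration $l\in\{i,\dots,i+K-1\}$ where node $q$ updates. With (8), this gives

$$\|R^i\|^2\le\kappa(\varepsilon_i-\varepsilon_{i+K}+\varepsilon_i^2)\to0.\tag{9}$$

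Let $\mathbf x$ be a unit vector and $\mu=\mathbf x^T\bar H\mathbf x$. If $\mu$ is not an eigenvalue of $\bar H$, it lies between consecutive eigenvalues $\lambda'<\lambda''$, and

$$0\le\mathbf x^T(\bar H-\lambda'I)(\bar H-\lambda''I)\mathbf x=\|\bar H\mathbf x-\mu\mathbf x\|^2-(\mu-\lambda')(\lambda''-\mu).$$

One of the last two factors is at least $(\lambda''-\lambda')/2$. So in all cases $\mu$ is within $\kappa\|\bar H\mathbf x-\mu\mathbf x\|^2$ of an eigenvalue.

Apply this to an orthonormal Ritz basis of $\bar H$ on $\operatorname{col}X^i$, for which $\bar H\mathbf x-\mu\mathbf x=R^i\mathbf x$, and sum. It follows that $\operatorname{tr}(\bar HP^i)=-\varepsilon_i\operatorname{tr}(BP^i)$ is within $\kappa\|R^i\|^2$ of a sum $\sigma_i$ of $Q$ eigenvalues of $\bar H$, with repetitions allowed. The $\sigma_i$ tend to zero and take finitely many values, so they are eventually zero. Hence $\varepsilon_i\le\kappa\|R^i\|^2$.

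Combining this with (9) and absorbing the term $\varepsilon_i^2$, we obtain $\varepsilon_i\le\kappa(\varepsilon_i-\varepsilon_{i+K})$ for some $\kappa>1$. That is, $\varepsilon_{i+K}\le(1-1/\kappa)\varepsilon_i$. So $\varepsilon_i$ decays geometrically, and by (8), $P^i$ converges geometrically to a projector $\bar X\bar X^T$ with $\bar X\in\mathcal S$. We have $\varrho(\bar X)=\bar\rho$, and $\bar X$ is stationary by (9).

For P2), let $Y\in\mathcal S$ satisfy $Y_k=\bar X_kG_k$ for $k\ne q$, with $G_k\in\mathbb R^{Q\times Q}$. Define $Z^i$ by $Z_q^i=Y_q$ and $Z_k^i=(P^i\bar X)_kG_k$ for $k\ne q$. Then $\operatorname{col}Z^i\subseteq\mathcal V_q(X^i)$ and $Z^i\to Y$. Apply Lemma 2 to $Y^i=Z^i(Z^{iT}Z^i)^{-1/2}$ along the updates of node $q$. This gives $\varrho(Y)\le\bar\rho$. □

*Proof of Corollary 1.* In case a), Theorem 2 gives $\bar\rho=\rho^*$. In case b), Lemma 2 along the updates of node $k$ gives $\bar\rho\ge\varrho(Y)$. In both cases $\bar\rho>\rho^\circ$, so Theorem 1 applies. □

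## Appendix C: Proof of Proposition 2

Write $\mathbf x=(p,a,u\mid r,b\mid c,v)$, where the bars separate the three nodes, and put $d=a-b-c$. Define the symmetric matrix $W$ by

$$\mathbf x^TW\mathbf x=-(p-r)^2-d^2-b^2-c^2-u^2-v^2+4uv.\tag{10}$$

Its eigenvalues are $0,-2$ on the coordinates $(p,r)$, then $-1,-2\pm\sqrt3$ on $(a,b,c)$, and $1,-3$ on $(u,v)$. Take $A=W+4I$, $B=I$ and $Q=1$. Then $A$ is positive definite, (2) holds, $\rho^*=5$ and $\rho^\circ=4$. Each update returns a leading Ritz vector of $W$ on the local space. We denote its Ritz value by $\mu$.

*The local spaces.* Define the slopes $\alpha=a/p$, $\eta=u/p$, $\beta=b/r$ and $\tau=v/c$. The local space of a node is determined by the slopes of the other two nodes and depends continuously on them. When those slopes are zero, $uv=0$ on the local space. There, (10) is nonpositive and vanishes only on multiples of $\mathbf x^\circ=(1,0,0\mid1,0\mid0,0)$.

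Consequently, as those slopes tend to zero, $\mu$ is simple and tends to zero, while the other Ritz values stay below a negative constant. The leading Ritz vector, which we scale so that $p=1$, tends to $\mathbf x^\circ$.

The rows $a,u,b,c,v$ of $W\mathbf x=\mu\mathbf x$ read

$$\begin{aligned}&\text{node 1:}&&-d=\mu a,\qquad 2v=(1+\mu)u,\\ &\text{node 2:}&&d=(1+\mu)b,\\ &\text{node 3:}&&d=(1+\mu)c,\qquad 2u=(1+\mu)v.\end{aligned}\tag{11}$$

The Ritz vector satisfies the equations of the updating node. When node 1 or node 2 updates, we also have $v=\tau c$. Testing the residual against the direction $(1,\tau)$ of node 3 then gives

$$d+2\tau u=(1+\mu)(1+\tau^2)c.\tag{12}$$

*One round of updates.* A round is determined by its initial slopes $(\beta,\tau)$. All asymptotics below are for $(\beta,\tau)\to(0,0)$ with $\beta\tau\ne0$, and $\sim$ means that the ratio tends to 1.

1) *Node 1.* Here $b=\beta r\sim\beta$ and $u=2\tau c/(1+\mu)$, so (12) gives $d=(1+o(1))c$. Since $d=-\mu a$, we get $c=-(1+o(1))\mu a$. Then $a=b+c+d$ yields $a\sim\beta$. Also $uv=o(1)c^2$, so

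$$\mu\|\mathbf x\|^2\le-b^2-c^2+4uv<0.$$

Thus $\mu\neq0$, so $c\ne0$, and $c=o(\beta)$. The new slopes of node 1 satisfy

$$\alpha\sim\beta,\qquad0\ne\eta=o(\beta\tau).$$

2) *Node 2.* Now $a=\alpha$ and $u=\eta$. By (11) and (12), $b=(1+o(1))d$ and $c=(1+o(1))d+o(\beta)$. Since $a=b+c+d$, we get $b\sim c\sim\beta/3$. The new slope of node 2 is $\beta'\sim\beta/3$.

3) *Node 3.* Now $a=\alpha$, $u=\eta$ and $b=\beta'r\sim\beta/3$. By (11), $c=(a-b)/(2+\mu)\sim\beta/3$ and $v\sim2\eta$. The new slope of node 3 is $\tau'\sim6\eta/\beta$, so $0\ne\tau'=o(\tau)$.

Hence, for sufficiently small $\delta>0$, the conditions $0<|\beta|,|\tau|<\delta$ imply $0<|\beta'|\le|\beta|/2$ and $0<|\tau'|\le|\tau|/2$.

Consider the initializations that are sufficiently close to $\mathbf x^\circ$ and satisfy $c\ne0$, $0<|\beta|,|\tau|<\delta$ and $\alpha/\beta>2$. They form a nonempty open set. From any of them, the slopes tend to zero, so $\mu\to0$ and $\rho^i\to4$.

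*Regularity.* After every update, $p$, $r$ and $c$ are nonzero, so $C_q^i$ has full column rank. The leading Ritz value is simple. It remains to check that $\rho^i-4$ is not a Ritz value of $W$ on $\mathcal V^i$.

This number is close to zero, so it exceeds all the nonleading Ritz values. It is strictly below the leading one, because every update changes a slope and $X^i$ is therefore not a leading Ritz vector. Indeed, $\beta'\ne\beta$ and $\tau'\ne\tau$. The ratio $\alpha/\beta$ exceeds 2 before each update of node 1, being close to 3 after a full round, and it is close to 1 after that update. The run is therefore regular. □
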